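# Tight Competitive Ratios for Distributed Task Offloading With Ample Capacity and Arbitrarily Varying Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed bandit optimization (DBO) algorithm of Sun and Nakhai approaches the delay of the per-slot clairvoyant optimum when that optimum moves slowly. This paper asks how close an algorithm with sub-linear constraint violation can come when that condition is dropped. We keep their delay function for $M$ devices and $N$ servers, and assume arrivals in $[1,\beta]$ and ample per-slot capacity limits. If speeds may vary by a factor $\kappa$, every algorithm that fixes its amounts of data in advance, as DBO does, has worst-case ratio at least $\kappa-(\kappa-1)/N$. If processors and uplinks may also be stopped by preset timeouts, the optimal ratio, in the worst case over speed ranges, is exactly
$$\Big(2-\frac1M\Big)\frac{(1+\sqrt\beta)^2}{4\sqrt\beta}.$$
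If each node sees its own current state and $M\ge2$, the ratio $(1+c)^2/(1+2c)$, with $c=\sqrt{(1-1/M)\beta}$, is achievable and is optimal as $N\to\infty$. Both constants are attained using one scalar report per device and a single broadcast per slot. The lower bounds allow randomization and unlimited communication between slots.

**Index Terms**—Competitive ratio, dynamic regret, aggregate violation, stragglers, multi-access edge computing.

## I. INTRODUCTION

Multi-access edge computing (MEC) lets a smart device (SD) divide its workload between its own processor and several servers at a base station (BS). The SD then waits for the slowest part to finish. A good division depends on processor speeds, channel rates and arrivals, all of which may change before the nodes next exchange information.

Sun and Nakhai [1] model this delay and propose the DBO algorithm. If the per-slot optimum has path length $P_T$ over $T$ slots, their analysis gives dynamic regret $\mathcal O(\sqrt T(1+P_T))$ and aggregate violation $\mathcal O(\max\{\sqrt{TP_T},T^{3/4}\})$. Related bounds appear in [2], [3], and the authors in [4] obtain $\mathcal O(\sqrt{T(1+P_T)})$ for both metrics under general convex constraints. None of these bounds is sub-linear when $P_T=\Theta(T)$. That regime is to be expected when parameters are redrawn in every slot, as in the experiments of [1]. Linear regret is in general unavoidable there [5], but this does not say how large the gap to the optimum must be.

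Other works dispense with a variation budget. The authors in [6] show that adversarial long-term constraints can make even a static benchmark unattainable, and those in [7] guarantee a fraction of the optimum that depends on a feasibility parameter. Drift-plus-penalty control competes with the per-slot optimum on arbitrary sequences, but it sees the whole current state [8]. Closest to our locally informed model is [9], which characterizes optimal distributed control for independent and identically distributed (i.i.d.) states and exhibits a gap to centralized control by example. Measuring such gaps by a competitive ratio goes back to [10]. The authors in [11] counter stragglers in stochastic optimization by fixing computing time instead of workload. We borrow that idea, the drift argument of [8], and the use of flows proportional to queue differences from [12].

To our knowledge, the optimal worst-case ratio for the delay model of [1] has not been determined. For arrivals in $[1,\beta]$ and ample capacity limits, our contributions are as follows.

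- For the class containing DBO and the algorithms of [2]–[4], the best ratio over speeds that vary by a factor $\kappa$ lies between $\kappa-(\kappa-1)/N$ and $\kappa$.
- With timeouts, and still no knowledge of the current slot at decision time, the ratio is bounded independently of $\kappa$. We find its exact worst-case value for every $M$, $N$ and $\beta$.
- When each node sees its own current state, we find the optimal worst-case ratio up to a factor $1+(1+\sqrt\beta)/N$.

Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $[\cdot]^+$ and $\preceq$ act entry-wise. Sections II and III give the model and the problem. Section IV presents the algorithm and the bounds, Section V evaluates them, and Section VI concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL

We use the model of [1], writing each processor's speed in bits per second, that is, its CPU-cycle frequency divided by the computation intensity.

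### A. Local computing

In slot $t$, SD $m\in\{1,\dots,M\}$ receives an amount $b_t^m$ of data. It processes an amount $d_t^m$ locally at speed $u_t^m$.

### B. Edge computing

SD $m$ sends $a_t^{mn}$ to server $n\in\{1,\dots,N\}$ over an uplink of speed $r_t^m$, and we put $a_t^m=\sum_n a_t^{mn}$. Server $n$ processes $z_t^n$ at speed $v_t^n$. The vector $\mathbf x_t$ of all these amounts lies in the box $\mathcal X$ given by $0\le d^m\le d_u^m$, $0\le a^{mn}\le a_u$ and $0\le z^n\le z_u^n$. The network delay is
$$\psi_t(\mathbf x_t)=\sum_{m=1}^M\max\Big\{\frac{d_t^m}{u_t^m},\ \frac{a_t^m}{r_t^m}+\max_n\frac{z_t^n}{v_t^n}\Big\}.\tag{1}$$
The arrivals and speeds of a slot form its *state*. We make three assumptions throughout.

**A1.** The arrivals satisfy $b_t^m\in[1,\beta]$, with $\beta$ known.

**A2.** Each of the $2M+N$ speeds stays in its own compact subinterval of $(0,\infty)$. These intervals form the *speed profile*. Its *spread* is the largest ratio between the endpoints of one interval.

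**A3 (ample capacity).** With $K=1+\sqrt\beta$ and $C=K\beta$, we have $d_u^m,a_u\ge C$ and $z_u^n\ge MC$.

The sequence of states is otherwise arbitrary. The lower bounds use A3 only through the fact that every limit is at least $\beta$.

## III. PROBLEM FORMULATION

The constraint function $\mathbf g_t(\mathbf x_t)$ has entry $b_t^m-d_t^m-a_t^m$ for SD $m$, and entry $\sum_m a_t^{mn}-z_t^n$, indexed $M+n$, for server $n$. The queues start at $\mathbf q_1=\mathbf 0$ and obey
$$\mathbf q_{t+1}=[\mathbf q_t+\mathbf g_t(\mathbf x_t)]^+.\tag{2}$$
As in [1], a scheduled amount is charged in (1) even if the queue holds less.

Let $\mathbf x_t^*$ minimize $\psi_t$ over $\mathcal X$ subject to $\mathbf g_t(\mathbf x)\preceq\mathbf 0$, and define
$$\Psi_T=\sum_{t=1}^T\psi_t(\mathbf x_t),\qquad \Psi_T^*=\sum_{t=1}^T\psi_t(\mathbf x_t^*),\qquad V_T=\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|.$$
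The dynamic regret is $R_T=\Psi_T-\Psi_T^*$, the aggregate violation is $V_T$, and the path length is $P_T=\sum_{t\ge2}\|\mathbf x_t^*-\mathbf x_{t-1}^*\|$.

Every node may use the horizon, the speed profile, common randomness and the entire past of the network. Three nested classes of algorithms differ in how the current state affects $\mathbf x_t$.

- **Fixed amounts (FA).** The vector $\mathbf x_t$ is chosen before the state of slot $t$ is revealed. DBO belongs to this class for all parameter values.
- **Timeouts (TO).** Before the state is revealed, each processor and uplink is given an amount $y$ and a time limit $\vartheta\le\infty$. At speed $v$ it handles $\min\{y,v\vartheta\}$, and unfinished data remain queued. An uplink serves its destinations in a preset order.
- **Locally informed (LI).** The amounts of SD $m$ may depend arbitrarily on $(b_t^m,u_t^m,r_t^m)$, and the amount of server $n$ on $v_t^n$.

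**Definition 1.** A ratio $\rho$ is *achievable* in a class on a speed profile if algorithms of that class guarantee
$$\mathbb E\Psi_T\le\rho\Psi_T^*+o(T),\qquad \mathbb EV_T=o(T),$$
uniformly over state sequences. It is *universally achievable* if it is achievable on every speed profile.

Ratio one thus means sub-linear dynamic regret and violation with no condition on $P_T$.

## IV. OPTIMAL RATIOS FOR DELAY MINIMIZATION

Put $\nu=1-1/M$, $c=\sqrt{\nu\beta}$ and
$$\Gamma=\frac{(1+\sqrt\beta)^2}{4\sqrt\beta},\qquad \rho_{\rm TO}=(1+\nu)\Gamma,\qquad \rho_{\rm LI}=\begin{cases}\Gamma,&M=1,\\[2pt] \dfrac{(1+c)^2}{1+2c},&M\ge2.\end{cases}$$

### A. Algorithm development

For a step size $\mu>0$, we use the prices $\boldsymbol\lambda_t=\mu\mathbf q_t$. Let $n_t$ be a server with the shortest queue, and let $\lambda_t^0$ be its price. Every SD pays for the slowest server in (1). We therefore give all servers one time limit $s_t$, obtained by averaging over the SDs:
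$$\ell_t^m=\min\{\lambda_t^m,\lambda_t^0\},\qquad s_t=\frac SM\sum_{m=1}^M\ell_t^m.\tag{3}$$
The constant $S$ and the SD decisions follow one of two rules, stated without the indices $m$ and $t$.

*Rule TO.* Set $S=\sqrt\beta/(1+\nu)$. Give the processor the time limit $\max\{S\lambda,s\}$ and the uplink the time limit $S(\lambda-\ell)$, each with amount $C$. Thus
$$d=\min\{C,\ u\max\{S\lambda,s\}\},\qquad a=\min\{C,\ rS(\lambda-\ell)\}.\tag{4}$$

*Rule LI (for $M\ge2$).* Set $S=\beta/(1+2c)$ and choose $(d,a)\in[0,C]^2$ to minimize
$$\max\{d/u,\ a/r+s\}-\lambda d-(\lambda-\ell)a.\tag{5}$$
If $\lambda=\ell$, take a minimizer with $a=0$.

**Algorithm 1** Offloading With a Common Server Timeout

1. **for** $t=1,\dots,T$ **do**
2. Each SD reports $q_t^m$, and the BS broadcasts $(n_t,\lambda_t^0,s_t)$.
3. Each SD applies (4) or (5), and offloads only to server $n_t$.
4. Each server processes $z_t^n=\min\{MC,\ v_t^ns_t\}$.
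5. The queues are updated by (2).
6. **end for**

### B. Performance analysis

All lower bounds come from one family of examples. A *test distribution* with parameter $\eta>0$ is a finitely supported law on states such that $r^m=1/\eta$ for all $m$, and $b^m=1$, $u^m=1/\eta$ for $m\ge2$. For such a law, write
$$b=b^1,\qquad u=u^1,\qquad v=\sum_nv^n,\qquad \phi(u,v)=\min\Big\{\frac1u,\frac M{u+v}\Big\}.$$

**Lemma 1.** Let the states be i.i.d. from a test distribution. Suppose that there are $\bar u,\bar v>0$ such that every algorithm of a class satisfies, in every slot,
$$\mathbb E\,d^1\le\bar u\,\mathbb E\frac{d^1}{u},\qquad \mathbb E\sum_nz^n\le\bar v\,\mathbb E\max_n\frac{z^n}{v^n}.\tag{6}$$
Then any ratio $\rho$ achievable in that class, on a profile containing the speeds used, satisfies
$$\rho\ge\frac{\phi(\bar u,\bar v)\,\mathbb Eb}{\mathbb E[b\,\phi(u,v)]+(M+\beta)\eta}.\tag{7}$$

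*Proof:* See Appendix A. ∎

The upper bounds rest on the following inequality.

**Lemma 2.** Let $\rho=\rho_{\rm TO}$ under Rule TO and $\rho=\rho_{\rm LI}$ under Rule LI. For every state and all nonnegative prices, Algorithm 1 satisfies
$$\psi_t(\mathbf x_t)+\boldsymbol\lambda_t^\top\mathbf g_t(\mathbf x_t)\le\rho\,\psi_t(\mathbf x_t^*).\tag{8}$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Let $D$ bound $\|\mathbf g_t\|$ on $\mathcal X$, and let $u_{\min}$ be the smallest SD processor speed in the profile. With $\rho$ as in Lemma 2, Algorithm 1 satisfies
$$\Psi_T\le\rho\Psi_T^*+\frac{\mu D^2T}2,\qquad \max_t\|\mathbf q_t\|_\infty\le\frac{2\sqrt\beta}{\mu u_{\min}}+\beta+MC,$$
and $V_T\le\|\mathbf q_{T+1}\|$.

*Proof:* See Appendix C. ∎

For $\mu=T^{-1/2}$, the additive term, the queues and the violation are all $\mathcal O(\sqrt T)$. Since $\psi_t(\mathbf x_t^*)$ is bounded away from zero, a constant step size instead gives ratio $\rho+\varepsilon$ with queues $\mathcal O(1/\varepsilon)$, for $0<\varepsilon\le1$. The hidden constants depend on the network and the profile, but the algorithm does not need to know the profile.

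**Theorem 1.** Assume A1–A3 and let $\kappa\ge1$. In class FA, the ratio $\kappa$ is achievable on every profile of spread $\kappa$. On some such profile, no ratio is achievable that is below $\kappa-(\kappa-1)/N-\varepsilon$, where $\varepsilon>0$ may be fixed arbitrarily in advance.

*Proof:* See Appendix D. ∎

The upper bound merely repeats the previous slot's optimum. With many servers, no choice of step sizes, exploration or memory does appreciably better in the worst case. With timeouts, the ratio stays bounded however large $\kappa$ is.

**Theorem 2.** Assume A1–A3. For all $M,N\ge1$ and $\beta\ge1$, the smallest universally achievable ratio in class TO is exactly
$$\rho_{\rm TO}=\Big(2-\frac1M\Big)\frac{(1+\sqrt\beta)^2}{4\sqrt\beta}.$$

*Proof:* See Appendix E. ∎

**Theorem 3.** Assume A1–A3. For all $M,N\ge1$ and $\beta\ge1$, the ratio $\rho_{\rm LI}$ is universally achievable in class LI, and no ratio below
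$$\frac{N}{N+1+\sqrt\beta}\,\rho_{\rm LI}$$
is. The lower bound holds even if the SDs see the whole current state.

*Proof:* See Appendix F. ∎

**Corollary 1.** Under A1–A3, ratio one is universally achievable in class TO if and only if $M=1$ and $\beta=1$. In that case Algorithm 1 has $R_T\le\mathcal O(\sqrt T)$ and $V_T=\mathcal O(\sqrt T)$ for every $N$, however large $P_T$ is. In all other cases, ratio one is not universally achievable even in class LI once $N>K/(\rho_{\rm LI}-1)$.

*Proof:* Each of $\rho_{\rm TO}$ and $\rho_{\rm LI}$ equals one when $M=\beta=1$ and exceeds one otherwise. Apply Lemma 3 and Theorems 2 and 3. ∎

**Remark 1.** The two factors in Theorem 2 have separate causes. The factor $\Gamma$, which is the constant of the classical Kantorovich inequality, arises when large arrivals coincide with high speeds. The factor $2-1/M$ arises because (1) charges the slowest server to every SD, including those that offload nothing.

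## V. NUMERICAL RESULTS

The table evaluates the two constants.

| $M$ | $\beta$ | $\rho_{\rm TO}$ | $\rho_{\rm LI}$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 1 | 1.5 | 1.207 |
| $\to\infty$ | 1 | 2 | 4/3 |
| 1 | 5 | 1.171 | 1.171 |
| 10 | 5 | 2.225 | 1.858 |

The device-general experiment of [1] has $M=10$, $N=5$ and $\beta=5$. For a network of that size whose speeds may vary tenfold, class FA cannot guarantee a ratio below $8.2$, whereas timeouts guarantee $2.225$. These are worst-case values under A3, which requires larger capacity limits than that experiment uses.

## VI. CONCLUSION

We have studied what remains of the guarantee in [1] without a variation budget, for arrivals in $[1,\beta]$ and ample capacity. With at least two servers, fixed amounts force a worst-case ratio that grows linearly with the speed spread. Timeouts reduce it to an exactly determined constant. Knowledge of each node's own state gives a second constant, which is tight as the number of servers grows. The exact locally informed ratio for small $N$, and the optimal ratios under tight capacity limits, remain open.

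## APPENDIX

### A. Proof for Lemma 1

Let $\sigma=d^1/u$, $\zeta=\max_nz^n/v^n$ and $\pi=\phi(\bar u,\bar v)$. Since $\pi\bar u\le1$ and $\pi(\bar u+\bar v)\le M$,
$$\psi\ge\max\{\sigma,\zeta\}+(M-1)\zeta\ge\pi\bar u\sigma+(M-\pi\bar u)\zeta\ge\pi(\bar u\sigma+\bar v\zeta).$$
By (6), $\mathbb E\psi\ge\pi\,\mathbb E[d^1+\sum_nz^n]$. The entries of $\mathbf g_t$ belonging to SD 1 and the $N$ servers sum to at least $b-d^1-\sum_nz^n$. Summing over slots and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\Psi_T+\pi\sqrt{N+1}\,\mathbb EV_T\ge\pi T\,\mathbb Eb.\tag{9}$$

To bound the benchmark, let the SDs $m\ge2$ compute locally. SD 1 may also compute locally, or it may use $d^1=bu/(u+v)$ and $a^{1n}=z^n=bv^n/(u+v)$. Both choices are feasible, and the better one costs at most $b\phi(u,v)+(M+\beta)\eta$. Average Definition 1 over the random sequence, compare with (9), divide by $T$ and let $T\to\infty$. This gives (7). ∎

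### B. Proof for Lemma 2

**Reduction to one SD.** Drop the index $t$, and use the conventions $0/0=1$ and $y/0=\infty$ for $y>0$. Lowering an amount never increases (1), so we may assume $\mathbf g(\mathbf x^*)=\mathbf 0$.

Let $s^*=\max_nz^{*n}/v^n$. Let $\tau^m>0$ be the delay of SD $m$ under $\mathbf x^*$, and put $\theta^m=\tau^m-s^*\ge0$. Then $\psi(\mathbf x^*)=\sum_m\tau^m$. Omitting $m$, each SD satisfies
$$d^*+a^*=b,\qquad d^*/u\le\tau,\qquad a^*/r\le\theta.\tag{10}$$

Put $k=s/s^*$ and $h=\min\{k,K\}$. Since $z^{*n}\le v^ns^*$ and $z^{*n}\le M\beta$, the server rule gives $z^n\ge hz^{*n}$. Therefore
$$\sum_n\lambda^{M+n}z^n\ge\lambda^0h\sum_ma^{*m}\ge h\sum_m\ell^ma^{*m}.$$
An SD offloads only if $\ell^m=\lambda^0$, and no server runs longer than $s$. Hence the left side of (8) is at most the sum over the SDs of
$$F(d,a)=\max\{d/u,\ a/r+s\}+\lambda(b-d-a)+\ell(a-ha^*).\tag{11}$$

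Define the weights $e^m=S\ell^m/s$. By (3),
$$\sum_me^m=M,\qquad S\ell=es,\qquad \lambda>\ell\ \Rightarrow\ e\ge1.\tag{12}$$
The implication holds because $\lambda>\ell$ gives $\ell=\lambda^0$, which is at least every $\ell^m$.

**Rule TO.** The first term of (11) is at most $S\lambda$ if $e\ge1$, and at most $s$ if $e<1$. At most $M-1$ SDs have $e<1$, and $s\le(S/M)\sum_m\lambda^m$. These terms therefore total at most
$$(1+\nu)S\sum_m\lambda^m=\sqrt\beta\sum_m\lambda^m.$$
The rest of (11) equals $\lambda b-W$, where $W=\lambda d+(\lambda-\ell)a+\ell ha^*$. Since $\sum_m(\theta^m+e^ms^*)=\psi(\mathbf x^*)$, it suffices to prove
$$W\ge(b+\sqrt\beta)\lambda-\rho(\theta+es^*).\tag{13}$$

We first show that, for $p,y\ge0$ and $b\in[1,\beta]$,
$$bp\min\{K,Sp/y\}\ge(b+\sqrt\beta)p-\rho y.\tag{14}$$
This is trivial if $p=0$. If the minimum is $K$, it follows from $bK\ge b+\sqrt\beta$. Otherwise, $\rho S=K^2/4$ and the arithmetic–geometric mean inequality give $bSp^2/y+\rho y\ge K\sqrt b\,p$. Then (14) follows from
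$$K\sqrt b-b-\sqrt\beta=(\sqrt b-1)(\sqrt\beta-\sqrt b)\ge0.$$

By (4), (10) and $C=K\beta$, we have $W\ge d^*w_1+a^*w_2\ge b\min\{w_1,w_2\}$, where
$$w_1=\lambda\min\Big\{K,\frac{\max\{S\lambda,s\}}\tau\Big\},\qquad w_2=(\lambda-\ell)\min\Big\{K,\frac{S(\lambda-\ell)}\theta\Big\}+\ell h.$$
Both $bw_1$ and $bw_2$ are at least the right side of (13):

- For $bw_2$, add (14) at $(p,y)=(\lambda-\ell,\theta)$ to $e$ times (14) at $(s/S,s^*)$.
- For $bw_1$ with $e\ge1$, use (14) at $(\lambda,\tau)$ and $\tau\le\theta+es^*$.
- For $bw_1$ with $e<1$, note that $\lambda=es/S$. Use $e$ times (14) at $(s/S,\tau)$ and $e\tau\le\theta+es^*$.

This proves (8) for Rule TO.

**Rule LI.** The rule minimizes $F$ over $[0,C]^2$. By (12), it suffices to find a point of this square with
$$F\le s+\rho\theta+e(\rho s^*-s),\tag{15}$$
since the right sides sum to $\rho\psi(\mathbf x^*)$.

From $\beta-S=2cS$ and $M\ge2$ we get
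$$\rho=1+\nu S=\frac{(S+\beta)^2}{4S\beta},\qquad S\le\sqrt\beta,\qquad \rho\le1+S\le K.$$
The quadratic $(S+b)^2-4\rho Sb$ in $b$ has roots $\beta$ and $S^2/\beta\le1$, so it is nonpositive on $[1,\beta]$. Thus $bk+\rho S/k\ge S+b$ for $0<k<\infty$. Multiplying by $\ell$ yields
$$\ell b(1-k)\le e(\rho s^*-s).\tag{16}$$
This holds for every finite $k$, because $s=0$ implies $\ell=0$.

*Case 1: $k\le\rho$, and either $k\ge1$ or $\lambda=\ell$.* Take $(d,a)=(kd^*,ka^*)$. Here $h=k$, so
$$F\le s+k\theta+\lambda b(1-k)\le s+\rho\theta+\ell b(1-k).$$
Now (16) gives (15).

*Case 2: $k<1$ and $\lambda>\ell$.* Here $h=k$ and $e\ge1$. Put $\Delta=s^*-s=(1-k)s^*$. Let $\omega=a^*\tau/(a^*\tau+d^*\theta)$ if $a^*>0$, and $\omega=0$ otherwise. In both situations,
$$\omega d^*\theta=(1-\omega)a^*\tau.\tag{17}$$
Take $d=d^*(1-\omega\Delta/\tau)$ and $a=b-d$. Then $d/u\le\tau-\omega\Delta$.

If $a^*>0$, then (10) and (17) give $a/r\le a\theta/a^*=\theta+(1-\omega)\Delta$. If $a^*=0$, then $a=0$. Either way, $a/r+s\le\tau-\omega\Delta$. Using (17) again,
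$$a-ka^*=(1-k)(a^*+\omega d^*s^*/\tau)=(1-k)\omega b.$$
Consequently,
$$F\le s+\theta+(1-\omega)\Delta+\omega\,\ell b(1-k).$$
We have $\Delta\le e(\rho s^*-s)$ because $e,\rho\ge1$. Together with (16), this gives (15).

*Case 3: $k>\rho$.* Here $s>0$. Put $w=1-\rho/k\in(0,1]$, so that $\rho s^*=(1-w)s$. The right side of (15) becomes $s+\rho\theta-wS\ell$.

Let $y=Ms/(S\tau)$. Since $e\le M$, we have $\ell\le y\tau$. Take $(d,a)=(id^*,ja^*)$, where
$$(i,j)=\begin{cases}(\rho+wS/M,\ \rho),&y\ge1,\\ (1+wyS/M,\ 1),&y<1.\end{cases}$$
In both situations $1\le j\le i\le1+S\le K$ and $i\le j+ws/\tau$. Hence
$$i\tau\le j\theta+\rho s^*+ws=j\theta+s\le k\tau.$$
It follows that $i\le h$ and that the first term of (11) is at most $s+j\theta$. Using $d+a\ge b\ge1$ and $\lambda\ge\ell$,
$$F\le s+j\theta+\ell(b-id^*-ha^*)\le s+j\theta-\ell(i-1).$$

If $y\ge1$, then $i-1=\nu S+wS/M\ge wS$, which proves (15).

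If $y<1$, then $s<S\tau/M\le\rho\tau$, because $1/M\le\nu$. Thus $s^*\le(1-w)\tau$ and $\theta\ge w\tau\ge w\ell/y$. Therefore
$$(\rho-1)\theta+\ell(i-1)\ge wS\ell\Big(\frac\nu y+\frac yM\Big)\ge wS\ell,$$
where the last step uses $\nu/y+y/M-1=(1-y)(\nu/y-1/M)\ge0$. This again proves (15). ∎

### C. Proof for Lemma 3

By (2), $\|\mathbf q_{t+1}\|^2\le\|\mathbf q_t\|^2+2\mathbf q_t^\top\mathbf g_t(\mathbf x_t)+D^2$. Summing gives $\sum_t\boldsymbol\lambda_t^\top\mathbf g_t(\mathbf x_t)\ge-\mu D^2T/2$. The delay bound now follows from (8).

Suppose that $\lambda_t^m>2\sqrt\beta/u_{\min}$. Under Rule TO, $S\ge\sqrt\beta/2$ gives $d_t^m\ge\beta$. Under Rule LI, the objective (5) is strictly decreasing in $d$, so $d_t^m=C\ge\beta$. In both cases the queue of SD $m$ does not grow. By induction, it never exceeds $2\sqrt\beta/(\mu u_{\min})+\beta$.

A server receives data only when its queue is shorter than that of some SD, and it then receives at most $MC$. This proves the queue bound. Finally, (2) implies $\sum_t\mathbf g_t(\mathbf x_t)\preceq\mathbf q_{T+1}$, so $V_T\le\|\mathbf q_{T+1}\|$. ∎

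### D. Proof for Theorem 1

Play $\mathbf x_1=\mathbf 0$ and $\mathbf x_t=\mathbf x_{t-1}^*$. Since $\psi_t\le\kappa\psi_{t-1}$ pointwise, $\Psi_T\le\kappa\Psi_T^*$. The sum $\sum_t\mathbf g_t(\mathbf x_t)$ equals $\sum_{t<T}\mathbf g_t(\mathbf x_t^*)$ plus the arrivals of slot $T$. Hence $V_T\le\beta\sqrt M$.

For the lower bound, take the test distribution with $b=1$ and $u=\eta$ in which one uniformly random server has speed $1$ and the others have speed $\kappa$. In class FA the amounts are independent of that choice, so
$$\mathbb E\max_n\frac{z^n}{v^n}\ge\frac1N\,\mathbb E\sum_nz^n.$$
Thus (6) holds with $\bar u=\eta$ and $\bar v=N$, while $v=1+(N-1)\kappa$. As $\eta\to0$, the right side of (7) tends to $v/N=\kappa-(\kappa-1)/N$. ∎

### E. Proof for Theorem 2

Lemma 3 with Rule TO and $\mu=T^{-1/2}$ gives the upper bound.

For the lower bound, let $b=\beta$ with probability $1/K$, and $b=1$ otherwise. Then
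$$\mathbb Eb=\sqrt\beta,\qquad \xi:=\mathbb E\sqrt b=\frac{2\sqrt\beta}K,\qquad \frac{\mathbb Eb}{\xi^2}=\Gamma.\tag{18}$$
Using an independent coin, set
$$(u,v)=\begin{cases}(\sqrt b,\ \eta)&\text{with probability }1/(1+\nu),\\ (\eta,\ M\sqrt b)&\text{with probability }\nu/(1+\nu),\end{cases}$$
and give every server the speed $v/N$. In both outcomes, $b\phi(u,v)\le\sqrt b$.

Condition on the past and on the algorithm's randomness. In class TO, the running time of a processor is then a nonincreasing function of its own speed. By Chebyshev's association inequality, its expected amount is at most its expected speed times its expected running time. Summing this over the servers, and applying it to SD 1, gives (6) with $\bar u=\mathbb Eu$ and $\bar v=\mathbb Ev$.

As $\eta\to0$, we have $\bar u\to\xi/(1+\nu)$ and $\bar v\to(M-1)\xi/(1+\nu)$. Hence $\phi(\bar u,\bar v)\to(1+\nu)/\xi$. By (7) and (18), every universally achievable ratio is at least $(1+\nu)\Gamma$. ∎

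### F. Proof for Theorem 3

The upper bound follows from Lemma 3 with $\mu=T^{-1/2}$, using Rule LI if $M\ge2$ and Rule TO if $M=1$.

For the lower bound, keep $u$ constant. The first inequality in (6) then holds with $\bar u=u$, whatever the SDs know about the current state. Let the servers in a random nonempty set $\mathcal F$ have speed $H/N$, and the others speed $\eta<H/N$. Given its size, $\mathcal F$ is uniformly distributed.

Condition on the past and on the algorithm's randomness. A server cannot see which other servers are fast, so its running time when fast is a fixed number $\zeta_n$. Let $\bar\zeta$ be the mean of these numbers, and let $\zeta=\max_nz^n/v^n$. By symmetry,
$$\mathbb E\zeta\ge\mathbb E\Big[\frac1{|\mathcal F|}\sum_{n\in\mathcal F}\zeta_n\Big]=\bar\zeta,\qquad \mathbb E\sum_{n\in\mathcal F}z^n=\frac HN\,\mathbb E|\mathcal F|\;\bar\zeta.$$
The slow servers together process at most $N\eta\zeta$. Thus (6) holds for any $\bar v\ge(H/N)\,\mathbb E|\mathcal F|+N\eta$.

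*Case $M\ge2$.* Take $u=1$, $H=M(\nu+c)$ and $p=\nu/(\nu+c)$. Then $pH=M-1$ and $1+H=M(1+c)$. With probability $p$, let $b=\beta$ and $|\mathcal F|=N$. Otherwise, let $b=1$ and $|\mathcal F|=1$.

We may use $\bar v=M-1+H/N+N\eta$. As $\eta\to0$,
$$\phi(1,\bar v)\to\frac N{N+\nu+c}\ge\frac N{N+K}.$$
Moreover, since $\nu\beta=c^2$,
$$\frac{\mathbb Eb}{\mathbb E[b\,\phi(u,v)]}\ge\frac{1-p+p\beta}{1-p+p\beta/(1+c)}=\frac{c+c^2}{c+c^2/(1+c)}=\frac{(1+c)^2}{1+2c}.$$
Lemma 1 gives the claim.

*Case $M=1$.* Take $u=\eta$ and $H=\sqrt\beta$. Draw $b$ as in (18), and let $|\mathcal F|=\lceil N\sqrt{b/\beta}\,\rceil$. Then $v\ge\sqrt b$, so $\mathbb E[b\,\phi(u,v)]\le\xi$. We may use $\bar v=\xi+\sqrt\beta/N+N\eta$. Letting $\eta\to0$ in (7) gives
$$\rho\ge\frac{\Gamma}{1+K/(2N)}\ge\frac{N}{N+K}\,\Gamma.\qquad∎$$

## REFERENCES

[1] Z. Sun and M. R. Nakhai, "An online learning algorithm for distributed task offloading in multi-access edge computing," *IEEE Transactions on Signal Processing*, vol. 68, pp. 3090–3102, 2020.

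[2] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Transactions on Signal Processing*, vol. 65, no. 24, pp. 6350–6364, 2017.

[3] Q. Liu, W. Wu, L. Huang, and Z. Fang, "Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints," *Performance Evaluation*, vol. 152, 2021.

[4] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, pp. 1227–1244, 2015.

[6] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *Journal of Machine Learning Research*, vol. 10, pp. 569–590, 2009.

[7] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti, "A unifying framework for online optimization with long-term constraints," in *Advances in Neural Information Processing Systems*, 2022.

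[8] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[9] M. J. Neely, "Distributed stochastic optimization via correlated scheduling," *IEEE/ACM Transactions on Networking*, vol. 24, no. 2, 2016; arXiv:1304.7727.

[10] C. H. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," in *Proc. ACM Symposium on Theory of Computing*, 1993.

[11] N. Ferdinand, H. Al-Lawati, S. C. Draper, and M. Nokleby, "Anytime MiniBatch: Exploiting stragglers in online distributed optimization," in *Proc. International Conference on Learning Representations*, 2019; arXiv:2006.05752.

[12] R. Banirazi, E. Jonckheere, and B. Krishnamachari, "Heat-Diffusion: Pareto optimal dynamic routing for time-varying wireless networks," in *Proc. IEEE INFOCOM*, 2014.
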